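# What Survives the Curse: How Much of the Ground Truth Remains under Bounded High-Dimensional Noise?

Claude

*Autonomous unpublished manuscript*

## Abstract

Under dense noise in $d$ dimensions, Euclidean neighbors become random once the diameter of the ground truth is $o(d^{1/4})$. We ask what the data still contain at that point. For bounded noise with power-law edges, the worst-case answer is exactly a random multigraph on the data points. Its edge multiplicities are independent Poisson variables with means proportional to the $p$-th powers of the true $\ell_p$ distances. The noise determines $p$, and uniform noise gives $p=2$. For uniform noise of unit width we also determine, up to universal constants, the minimax error for recovering the distances among $n$ arbitrary points. This error does not depend on $d$. If the ground truth has diameter $\Delta$ and each coordinate varies by at most $\varepsilon\le1$, the phase shift between random and truthful neighbors lies at $\Delta^2\asymp\varepsilon+1/n$. A convex program thus recovers neighborhood relations even in data sets whose diameter tends to zero.

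## 1 Introduction

**Motivation.** Vandaele, Kang, De Bie and Saeys [1] observe $X+N$, with $X$ a ground truth and $N$ i.i.d. noise, and ask when observed neighbors are true neighbors. They prove that a Euclidean comparison becomes a coin toss when the true squared distances differ by $o(\sqrt d)$. In their experiments, most of which use uniform noise, several unrelated dimensionality reduction methods break down at this same phase shift. Some of the methods benefit from more data points, and others do not.

It is tempting to conclude that the ground truth has been destroyed. We therefore ask: *after neighbors have become random, what exactly is left of the ground truth, and how does this depend on the data size?*

We start from an elementary observation. If the noise has width one, two observed values that differ by more than one must have different true values. Call this a *conflict*. We show that the conflict counts are, in a minimax sense, all that survives, and that pooling them over a data set recovers its geometry far below the scale at which any single pair is informative.

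**Related Work.** The scale $d^{1/4}$ also appears for non-metric multidimensional scaling [2]. Kannan, Shin and Woodruff [3] replace $d$ by the dimension of a subspace containing the ground truth, under a spectral condition, and prove a matching lower bound for Gaussian noise. For two Gaussian clusters, almost all labels can be recovered exactly when $\Delta^2\gg1+\sqrt{d/n}$ [4]. Our upper bound needs neither clusters nor a subspace and has no term in $d$. It uses the boundedness of the noise instead.

The detection of translates of an i.i.d. sequence goes back to Shepp [5], and was studied for random signs by Okazaki and Sato [6]. Poisson limits are classical for densities with jumps [7]. The closest precedent for our first theorem is the equivalence, due to Meister and Reiß [8], between regression with non-regular errors and a pair of Poisson processes. There the Poisson processes carry the regression function itself, whereas here only a distance matrix remains.

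The formula for the mean number of conflicts under uniform noise is a case of the second-moment identity for triangular dither [9]. We use Grothendieck's inequality as Guédon and Vershynin [10] do. Our lower bound passes through a missing-data model, close to one-sided matrix completion [11].

**Contributions.**

- We show that noisy high-dimensional data are minimax equivalent to a Poisson multigraph, and obtain the best possible probability of identifying a true neighbor (Theorem 2.1 and Corollary 2.2).
- For uniform noise, we find the minimax error for distance recovery at every data size and dimension, and the resulting phase shift (Theorem 2.4 and Corollary 2.5).
- We apply these results to the experimental settings of [1], and obtain a sharp threshold for clustering (Section 3).

## 2 Quantifying What Survives High-Dimensional Noise

Section 2.1 identifies the surviving information for a fixed number of points. Section 2.2 lets all parameters vary. Proofs not given here are in Appendix A.

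### 2.1 When Data Become a Random Graph: a Fixed Number of Points

Our setting is the following.

- The ground truth $X\in\mathbb R^{n\times d}$ has rows $x_1,\dots,x_n$. We write $\Delta_2(X)$ and $\Delta_\infty(X)$ for its diameters in $\ell_2$ and $\ell_\infty$.
- We observe $Y=X+N$. The entries of $N$ are i.i.d., with a known density $f$ that is positive on $(0,1)$ and zero elsewhere. Other intervals are covered by shifting and rescaling.
- As $t\downarrow0$, we have $f(t)\sim a_0t^{\beta_0-1}$ and $f(1-t)\sim a_1t^{\beta_1-1}$, where all four constants are positive.

Put
$$p=\beta_0+\beta_1,\qquad \kappa=\frac{a_0a_1\Gamma(\beta_0)\Gamma(\beta_1)}{\Gamma(p+1)}.$$
Uniform noise has $p=2$ and $\kappa=1/2$. The *geometry* $D(X)$ and the *conflict matrix* $C$ are given by
$$D_{ij}(X)=\|x_i-x_j\|_p^p,\qquad C_{ij}=\#\{k:|Y_{ik}-Y_{jk}|>1\}.$$
For a geometry $D$, let $\Pi_D$ be the law of independent Poisson variables with means $\kappa D_{ij}$, $i<j$. We write $\mathrm{TV}$ for total variation distance.

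The next result has two halves. If no single coordinate carries much signal, the data provide a sample from $\Pi_D$. Conversely, a geometry can be placed in high dimensions so that the entire data set can be simulated from that sample.

**Theorem 2.1.** *Fix $n\ge2$, a finite set $\mathcal D$ of $n$-point geometries, and $\eta>0$.*

1. *There is $\varepsilon>0$ such that, in every dimension, each $X$ with $D(X)\in\mathcal D$ and $\Delta_\infty(X)\le\varepsilon$ satisfies*
$$\mathrm{TV}\big(\mathrm{law}(C),\Pi_{D(X)}\big)\le\eta.$$
2. *For every $\varepsilon>0$ and all sufficiently large $d$, there are random matrices $X_D\in\mathbb R^{n\times d}$, independent of $N$, with $D(X_D)=D$ and $\Delta_\infty(X_D)\le\varepsilon$, and a single Markov kernel $K$, such that*
$$\mathrm{TV}\big(\mathrm{law}(X_D+N),K\Pi_D\big)\le\eta\qquad\text{for all }D\in\mathcal D.$$

Consider any decision problem about $D\in\mathcal D$ with loss in $[0,1]$, and its minimax risk over all $X$ with $D(X)\in\mathcal D$ and $\Delta_\infty(X)\le\varepsilon$. Part 1 turns a rule for $\Pi_D$ into a rule for $Y$, and part 2 does the reverse. Hence, as $d\to\infty$ and then $\varepsilon\to0$, this risk tends to the minimax risk for observing $\Pi_D$. We call this the *high-dimensional limit*.

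For three points we obtain a counterpart of the normal formula in [1, Theorem 2.1]. It describes the best of all methods.

**Corollary 2.2.** *Let the noise be uniform. Let $x_1,x_2,x_3$ form a given triangle whose sides at $x_1$ have lengths $0<a<b$, in unknown order. In the high-dimensional limit, the minimax probability of identifying the closer neighbor of $x_1$ is*
$$P(A<B)+\tfrac12P(A=B)\ \ge\ 1-e^{-(b-a)^2/2},$$
*where $A$ and $B$ are independent Poisson variables with means $a^2/2$ and $b^2/2$. It is attained by choosing the point that has fewer conflicts with $x_1$, with ties broken by a fair coin.*

*Proof.* In the Poisson model, the likelihood ratio in favor of $x_2$ is $(b/a)^{2(C_{13}-C_{12})}$. The stated rule is therefore Bayes for the uniform prior, and minimax by symmetry. The inequality follows from $P(A\ge B)\le\mathbb E(b/a)^{A-B}=e^{-(b-a)^2/2}$. ∎

**Remark 2.3.** Two conclusions can be drawn from Theorem 2.1.

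1. The noise selects the geometry that survives. It is Euclidean for uniform noise, Manhattan for arcsine noise, and $\ell_4$ for symmetric triangular noise.
2. Under uniform noise, join two observed points when their $\ell_\infty$ distance is at most one. In the limit these edges are independent, with probabilities $\exp(-\|x_i-x_j\|^2/2)$. An $\ell_\infty$ neighborhood graph of the noisy data thus samples the Gaussian kernel of the ground truth.

### 2.2 Recovering Neighbors in Data Sets of Arbitrary Sizes

From here on the noise is uniform, so that $D_{ij}=\|x_i-x_j\|^2$. The difference of two noise values has density $(1-|t|)_+$. A coordinate with true difference $|\delta|\le1$ therefore produces a conflict with probability $\delta^2/2$. When $\Delta_\infty(X)\le1$, it follows that
$$\mathbb E[2C_{ij}]=D_{ij},\qquad \operatorname{Var}(2C_{ij})\le2D_{ij}.\tag{1}$$

If the diameter $\Delta$ is small, almost all pairs have no conflict. A point may still have about $n\Delta^2$ conflicts in total, and these can locate it. To pool them, let $\mathcal K$ be the set of $n\times n$ squared Euclidean distance matrices, in any dimension, with entries at most $\Delta^2$. This set is compact and convex, and is described by semidefinite constraints. Define
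$$\widehat D=\operatorname*{arg\,min}_{D'\in\mathcal K}\|D'-2C\|_F.$$

We consider the class
$$\mathcal X=\{X\in\mathbb R^{n\times d}:\Delta_2(X)\le\Delta,\ \Delta_\infty(X)\le\varepsilon\}.$$
Since $\Delta_\infty\le\Delta_2\le\sqrt d\,\Delta_\infty$, nothing is lost by assuming $\varepsilon\le\Delta\le\varepsilon\sqrt d$.

**Theorem 2.4.** *Let $n\ge2$, $0<\varepsilon\le1$ and $\varepsilon\le\Delta\le\varepsilon\sqrt d$. Up to universal constant factors,*
$$\mathcal R:=\inf_{\widetilde D}\sup_{X\in\mathcal X}\frac{\mathbb E\|\widetilde D(Y)-D(X)\|_F^2}{n^2\Delta^4}\ \asymp\ \min\left\{1,\ \frac{\varepsilon}{\Delta^2}+\frac1{\Delta^2+\Delta\sqrt n}\right\},$$
*where the infimum is over all estimators. The upper bound is attained by $\widehat D$.*

This does not follow from Theorem 2.1. When $n\varepsilon$ is large, one coordinate can produce many strongly dependent conflicts. The proof splits the fluctuation of $C$ into a part caused by individual points, which is small entry by entry, and an interaction part, which the projection suppresses.

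We can now locate the phase shift. The result should be compared with [1, Theorem 2.6], where Euclidean neighbors become random for $\Delta=o(d^{1/4})$.

**Corollary 2.5.** *Let $n\ge3$, $d$, $\Delta$ and $\varepsilon$ vary subject to the conditions of Theorem 2.4.*

1. *If $\Delta^2=o(\varepsilon+1/n)$, there is a random $X\in\mathcal X$ with the following property. For any distinct $i,j,l$, the event $|D_{ij}-D_{il}|\ge\Delta^2/2$ has probability $1/2$. Given this event, every method identifies which of $x_j,x_l$ is closer to $x_i$ with probability $1/2+o(1)$.*
2. *If $\varepsilon+1/n=o(\Delta^2)$, then for every fixed $\gamma>0$, the expected fraction of triples $(i,j,l)$ with*
$$D_{il}-D_{ij}\ge\gamma\Delta^2\quad\text{but}\quad\widehat D_{il}\le\widehat D_{ij}$$
*tends to zero, uniformly over $\mathcal X$.*

**Example 2.6.** Suppose the signal is spread evenly over the coordinates, so that $\varepsilon\asymp\Delta/\sqrt d$. The phase shift is then at
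$$\Delta\asymp n^{-1/2}+d^{-1/2}.$$
Spreading the same geometry over more noisy dimensions lowers the required diameter, until the data size becomes the limiting factor.

## 3 The Experiments Revisited

All statements in this section are calculations. No simulations are involved.

**Hyperharmonic Series.** The main example of [1] has $x=y=0$ and $z_k=k^{-1/\alpha}$, with noise uniform on $[-1.25,1.25]$. Euclidean neighbors become truthful for $\alpha>4$ and random for $\alpha<4$. Since $x$ and $y$ never conflict, the rule of Corollary 2.2, rescaled to width $2.5$, succeeds with probability exactly
$$1-\frac12\prod_{k=1}^d\left(1-\frac{k^{-2/\alpha}}{12.5}\right).$$
This tends to one precisely when $\alpha\ge2$. For $\alpha=3$ and $d=10\,000$ it exceeds $0.996$, while the normal formula of [1] gives about $0.65$ for Euclidean distances.

**Dimensionality Reduction.** Place a fixed number of evenly spaced points on the segment from $0$ to $z$, as in [1]. By (1), after rescaling, $2C_{ij}/D_{ij}\to1$ in probability for all $\alpha\ge2$. Classical multidimensional scaling, with $2C$ as the squared distances, then has a normalized Gram matrix converging to the true rank-one matrix. It recovers the order of the points, up to reversal, with probability tending to one. This covers every growth rate tested in [1].

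**Clustering.** Theorem 2.1 also yields sharp constants.

**Corollary 3.1.** *Under uniform noise, let $n/2$ points lie at each of two locations at distance $\Delta$, where $\Delta^2=c\log n/n$. Let $P_n$ be the high-dimensional limit of the minimax probability of recovering the partition. Then $P_n\to1$ if $c>4$, and $P_n\to0$ if $c<4$.*

*Proof.* The pairs with a positive Poisson count form a random bipartite graph with $n/2$ vertices per side and edge probability $1-e^{-\Delta^2/2}$. Its mean degree is $(c/4+o(1))\log n$. With probability tending to one, such a graph is connected if $c>4$, and has a diverging number of isolated vertices on both sides if $c<4$ [12].

A connected bipartite graph determines its partition. For the converse, take the uniform prior on balanced partitions. The posterior is uniform on those for which every edge crosses. Exchanging isolated vertices gives a diverging number of them. ∎

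## 4 Discussion and Conclusion

Under bounded noise, random Euclidean neighbors do not imply that the ground truth is lost. What remains in the worst case is a Poisson multigraph. Under uniform noise, the accuracy with which conflicts reveal the geometry is set by the diameter, the data size and the largest coordinate range, whatever the dimension.

The results have clear limits. They require hard edges at a known distance, and do not apply to Gaussian noise. If the width of uniform noise is overestimated by $\eta$, the mean in (1) becomes $\sum_k(|X_{ik}-X_{jk}|-\eta)_+^2$, whose square root can be off by $\eta\sqrt d$. Theorem 2.1.2 concerns least favorable embeddings and gives no useful bound on $d$. Theorem 2.4 holds in every dimension, but we have proved it only for uniform noise and $\varepsilon\le1$.

## A Theorems and Proofs

### Proof of Theorem 2.1

Constants in this proof may depend on $n$, $f$ and $\mathcal D$.

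**One column.** Consider a true column $c\in\mathbb R^n$ of range $r\to0$, observed as $u=c+\nu$. Suppose $\delta=c_i-c_j>0$. Then $i$ and $j$ conflict exactly when
$$T:=(1-\nu_i)+\nu_j<\delta.$$
By convolution, $T$ has density $(1+o(1))\kappa p\,t^{p-1}$ as $t\downarrow0$. We record three facts.

(i) The conflict has probability $(1+o(1))\kappa\delta^p$.

(ii) Two different pairs conflict with probability $o(r^p)$. Indeed, this requires three noise values within $r$ of the endpoints, with at least one at each endpoint.

(iii) Given the conflict, the overshoot $u_i-u_j-1=\delta-T$ and the differences $u_l-u_j$, $l\ne i,j$, are jointly within $o(1)$ in total variation of independent variables distributed as $\delta B$ and $f$. Here $B$ has density $p(1-b)^{p-1}$ on $(0,1)$.

For (iii), note that given $\nu_i$ and $\nu_j$, each $u_l-u_j$ is $\nu_l$ shifted by at most $2r$. Translation is continuous in $L^1$.

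**Part 1.** By (i) and (ii), the conflict indicators of a column are within $o(r^p)$ in total variation of independent Poisson variables with means $\kappa|c_i-c_j|^p$. The columns are independent, and their ranges satisfy $\sum_kr_k^p\le\sum_{i<j}D_{ij}$. The total error therefore tends to zero with $\varepsilon$, uniformly in $d$.

**Part 2: the embedding.** For each $D\in\mathcal D$, fix a matrix $V$ with geometry $D$ and columns $V^l$. Let $\varepsilon_1,\dots,\varepsilon_M>0$ satisfy $\sum_k\varepsilon_k^p=1$. These numbers will be chosen below, independently of $D$. Construct $X_D$ as follows.

1. Take all columns $\pm\varepsilon_kV^l$, with independent fair signs. These are the *signal columns*.
2. Add zero columns until there are $d$ columns, and permute all columns uniformly.
3. Add to each column an independent multiple of $\mathbf 1=(1,\dots,1)^\top$, with coefficient uniform on $[-T_0,T_0]$.

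Then $D(X_D)=D$, and $\Delta_\infty(X_D)\le\varepsilon$ if $\max_k\varepsilon_k$ is small. We choose first the $\varepsilon_k$, then $d$, and finally $T_0$.

As $T_0\to\infty$, the first entries of the observed columns approach, in total variation, uniform variables on $[-T_0,T_0]$ that are independent of each other and of the classes of the columns in $\mathbb R^n/\mathbb R\mathbf 1$. It therefore suffices to simulate these classes.

**Columns without conflicts carry no information.** Call a class *visible* if its range exceeds one. A zero column is never visible. Its observed class has a law $P_0$ with density $\int\prod_if(u_i+t)\,dt$, which is positive wherever the range is less than one. Hence a signal column, conditioned to be invisible, has a density with respect to $P_0$.

Condition on the signs and on the identities, values and positions of the visible columns. Let $\varphi_1,\dots,\varphi_s$ be the densities of the invisible signal columns. With respect to i.i.d. draws from $P_0$, the columns $u^{(k)}$ in the remaining positions have as likelihood ratio the average of
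$$\varphi_1(u^{(k_1)})\cdots\varphi_s(u^{(k_s)})$$
over all tuples of distinct positions. This is a U-statistic with an integrable kernel of mean one. It converges to one in $L^1$ as $d\to\infty$: for bounded kernels the variance tends to zero, and the general case follows by truncation. Only finitely many lists $\varphi_1,\dots,\varphi_s$ occur.

Thus, up to vanishing error, the data can be simulated by placing the visible classes at random positions and filling the other positions from $P_0$.

**The visible columns.** For a positive random variable $Z$, define a law $M_{ij}[Z]$ on classes as follows. A fair coin assigns the values $0$ and $1+Z$ to entries $i$ and $j$, and the other entries are drawn independently from $f$. Put $c_{ijl}=|V_{il}-V_{jl}|$, and omit terms with $c_{ijl}=0$ below.

By (i)–(iii), the law of the observed class of $\pm\varepsilon_kV^l$, restricted to visible classes, is within $o(\varepsilon_k^p)$ in variation norm of
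$$\sum_{i<j}\kappa(\varepsilon_kc_{ijl})^p\,M_{ij}[\varepsilon_kc_{ijl}B].$$
Each signal column contributes at most one visible class. Replacing this contribution by a Poisson process of the same intensity costs $O(\varepsilon_k^{2p})$. The distance between two Poisson processes is at most the variation norm of the difference of their intensities. As $\max_k\varepsilon_k\to0$, the set of visible classes is therefore within $o(1)$ of a Poisson process with intensity
$$\sum_{i<j}\sum_l\kappa c_{ijl}^p\,M_{ij}[c_{ijl}\xi B].\tag{2}$$
Here $\xi$ is independent of $B$ and has law $\sum_k\varepsilon_k^p\delta_{\varepsilon_k}$.

**Hiding the size of the overshoots.** Fix $L>0$ and let the integer $A$ tend to infinity. For each $t\in\{L/A,2L/A,\dots,L\}$, include $\lfloor e^{p(A-t)}/A\rfloor$ copies of $e^{t-A}$ among the $\varepsilon_k$. Rescale them by a common factor $1+o(1)$ so that $\sum_k\varepsilon_k^p=1$.

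Then $\max_k\varepsilon_k\to0$, and $A+\log\xi$ converges weakly to a uniform variable $U$ on $[0,L]$. Since $\log B$ has a density, $A+\log(\xi B)$ converges to $U+\log B$ in total variation. For each fixed $c>0$, it follows that
$$\limsup_{A\to\infty}\mathrm{TV}\big(\mathrm{law}(c\xi B),\mathrm{law}(\xi B)\big)\le|\log c|/L.$$
There are finitely many $c_{ijl}$. Taking $L$ and then $A$ large makes (2) arbitrarily close to
$$\sum_{i<j}\kappa D_{ij}\,M_{ij}[\xi B].$$
A Poisson process with this intensity is obtained from a sample $(P_{ij})$ of $\Pi_D$ by drawing $P_{ij}$ classes from $M_{ij}[\xi B]$ for each pair. Neither this step nor the earlier simulation steps use $D$. Their composition is $K$, defined arbitrarily on the negligible event $\sum_{i<j}P_{ij}>d$. ∎

### Proof of Theorem 2.4: Upper Bound

From now on, $\lesssim$ hides only universal constants. For a matrix $Z$, let $\|Z\|_{\infty\to1}$ be the maximum of $s^\top Zt$ over sign vectors $s,t$. We use two standard results.

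*Symmetrization and contraction* [13, Lemma 6.3 and Theorem 4.12]. Let $H_i$ be independent integrable random vectors in a separable Hilbert space, $T$ a bounded subset, and $\xi_i$ independent fair signs. Then
$$\mathbb E\sup_{t\in T}\sum_i|\langle H_i,t\rangle|\le\sup_{t\in T}\sum_i\mathbb E|\langle H_i,t\rangle|+4\,\mathbb E\sup_{t\in T}\Big|\Big\langle\sum_i\xi_iH_i,t\Big\rangle\Big|.\tag{3}$$

*Grothendieck's inequality* (see [10]). For vectors $v_i,w_j$ of norm at most one,
$$\Big|\sum_{i,j}Z_{ij}\langle v_i,w_j\rangle\Big|\le2\|Z\|_{\infty\to1}.$$

**Splitting the fluctuation.** Let $N_i$ be row $i$ of the noise. Write $C-D/2=L+Z$, where $L$ and $Z$ have zero diagonal and, for $i\ne j$,
$$L_{ij}=\mathbb E[C_{ij}\mid N_i]+\mathbb E[C_{ij}\mid N_j]-2\,\mathbb EC_{ij}.$$
Consider a coordinate with true difference $\delta$. Given one of its two noise values, the conflict probability is at most $|\delta|\le\varepsilon$, and its mean is $\delta^2/2$. Its variance is thus at most $\varepsilon\delta^2/2$. Summing over coordinates, and using the orthogonality of $L_{ij}$ and $Z_{ij}$, gives
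$$\mathbb EL_{ij}^2\le\varepsilon\Delta^2,\qquad\mathbb EZ_{ij}^2\le\Delta^2.\tag{4}$$

Moreover, $Z_{ij}=\zeta_{ij}(N_i,N_j)=\sum_k\zeta_{ijk}(N_{ik},N_{jk})$, where each $\zeta_{ijk}$ has mean zero in either argument and $L^2$ norm at most $\varepsilon$. We claim that for all $\varphi,\psi\in L^2([0,1]^d)$,
$$\big|\mathbb E\,\zeta_{ij}(N_i,N_j)\varphi(N_i)\psi(N_j)\big|\le\varepsilon\|\varphi\|\|\psi\|.\tag{5}$$
Indeed, in the $k$-th summand we may replace $\varphi$ by $\varphi_k=\mathbb E[\varphi\mid N_{ik}]-\mathbb E\varphi$, and likewise $\psi$ by $\psi_k$. That summand is then at most $\varepsilon\|\varphi_k\|\|\psi_k\|$ in absolute value. The $\varphi_k$ are projections of $\varphi$ onto mutually orthogonal subspaces, so Cauchy–Schwarz and Bessel's inequality give (5).

**The interaction part.** Fix disjoint index sets $I,J$, and let $Z_{IJ}$ be $Z$ with all entries outside $I\times J$ set to zero. For $j\in J$, define the independent vectors
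$$V_j=\big(\zeta_{ij}(\cdot,N_j)\big)_{i\in I}\in\bigoplus_{i\in I}L^2([0,1]^d).$$
Given $(N_j)_{j\in J}$, the rows of $Z_{IJ}$ are independent. Apply (3) to them with $T=\{\pm1\}^J$. Cauchy–Schwarz for the first term and (4) for the second yield
$$\mathbb E\|Z_{IJ}\|_{\infty\to1}\le\sqrt n\ \mathbb E\max_{t\in\{\pm1\}^J}\Big\|\sum_jt_jV_j\Big\|+4n^{3/2}\Delta.$$

The maximum equals $\sup_{\|\varphi\|\le1}\sum_j|\langle V_j,\varphi\rangle|$. For $\varphi=(\varphi^{(i)})_{i\in I}$ in the unit ball, (5) gives
$$\mathbb E|\langle V_j,\varphi\rangle|\le\varepsilon\sum_i\|\varphi^{(i)}\|\le\varepsilon\sqrt n.$$
Also $\mathbb E\|\sum_j\xi_jV_j\|\le n\Delta$, by (4). A second application of (3) bounds the expected maximum by $n^{3/2}\varepsilon+4n\Delta$.

Finally, $Z$ is four times the average of $Z_{I,I^c}$ over all subsets $I$. Hence
$$\mathbb E\|Z\|_{\infty\to1}\le4n^2\varepsilon+32n^{3/2}\Delta.\tag{6}$$

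**The projection.** Every $D'\in\mathcal K$ has entries $\|v_i\|^2+\|v_j\|^2-2\langle v_i,v_j\rangle$ with $\|v_i\|\le\Delta$. Grothendieck's inequality gives $|\langle Z,D'\rangle|\le6\Delta^2\|Z\|_{\infty\to1}$. Since $\widehat D$ is the projection of $2C$ onto a convex set containing $D$,
$$\|\widehat D-D\|_F^2\le\langle2C-D,\widehat D-D\rangle\le2\|L\|_F\|\widehat D-D\|_F+24\Delta^2\|Z\|_{\infty\to1}.$$
It follows that $\|\widehat D-D\|_F^2\le4\|L\|_F^2+48\Delta^2\|Z\|_{\infty\to1}$. By (4) and (6),
$$\frac{\mathbb E\|\widehat D-D\|_F^2}{n^2\Delta^4}\lesssim\frac\varepsilon{\Delta^2}+\frac1{\Delta\sqrt n}.$$
The left side is also at most $2/\Delta^2$, by (1) and because projections are contractions. It is at most one because the entries of $\widehat D$ and $D$ lie in $[0,\Delta^2]$. These three bounds give the upper bound. ∎

### Proof of Theorem 2.4: Lower Bound

We use two facts about the Kullback–Leibler divergence. First, for random signs with means $\mu,\mu'\in[-\frac12,\frac12]$, it is at most $2(\mu-\mu')^2$. The same bound then holds for the squared Hellinger distance $\int(\sqrt Q-\sqrt{Q'})^2$. Second, if $\omega$ is a fair sign and the data have law $Q_\omega$, then by [14, Lemma 2.6],
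$$\mathbb E\operatorname{Var}(\omega\mid\text{data})=\int\frac{2Q_+Q_-}{Q_++Q_-}\ge\int\min(Q_+,Q_-)\ge\tfrac12e^{-\mathrm{KL}(Q_+,Q_-)}.\tag{7}$$

**Reduction to erasures.** Put $m=\lfloor\Delta^2/\varepsilon^2\rfloor$, $\tau=\varepsilon/2$ and $h=\lfloor n/2\rfloor$. Then $1\le m\le d$ and $\Delta^2/2\le m\varepsilon^2\le\Delta^2$. For signs $\sigma_{ik}$, set $X_{ik}=\tau(1+\sigma_{ik})/2$ for $k\le m$, and set the other columns to zero. Then $X\in\mathcal X$ and
$$D_{ij}=\tau^2\,\#\{k:\sigma_{ik}\ne\sigma_{jk}\}.$$
With probability $\tau$, an observed entry falls outside $[\tau,1]$ and reveals its sign. Otherwise it is uniform on $[\tau,1]$, whatever the sign. Observing $Y$ is therefore equivalent to seeing each sign independently with probability $\tau$. We bound $\mathcal R$ from below by the Bayes risks of two priors.

**First prior.** Give all rows $j>h$ the sign $-1$ throughout. Independently for each $i\le h$, draw a fair sign $\omega_i$, and then i.i.d. signs $\sigma_{ik}$ of mean $\omega_i\eta$, where $\eta=\frac12\min\{1,(m\tau)^{-1/2}\}$.

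Condition on which entries of row $i$ are revealed, and let $s$ be their number. By Markov's inequality, with probability at least $1/3$ we have $s\le3m\tau/2\le3m/4$. In that case the divergence between $\omega_i=1$ and $\omega_i=-1$ is at most $8s\eta^2\le3$, so (7) applies.

For $j>h$, the conditional mean of $D_{ij}$ given the data and $\omega_i$ is a function of the data plus $\tau^2(m-s)\omega_i\eta/2$. Thus $\mathbb E\operatorname{Var}(D_{ij}\mid\text{data})\gtrsim\tau^4m^2\eta^2$. There are $h(n-h)\gtrsim n^2$ such pairs, so
$$\mathcal R\gtrsim\eta^2\gtrsim\min\{1,\varepsilon/\Delta^2\}.\tag{8}$$

**Second prior.** Put
$$q=\min\{h,\lceil\Delta\sqrt n\rceil\},\qquad\theta^2=\min\Big\{\frac1q,\frac q{n\Delta^2}\Big\}.$$
Checking the cases $\Delta\sqrt n\le1$, $1<\Delta\sqrt n\le h$ and $\Delta\sqrt n>h$ shows that
$$\theta^2\gtrsim\min\Big\{1,\frac1{\Delta^2+\Delta\sqrt n}\Big\}.\tag{9}$$

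Split rows $h+1,\dots,2h$ into $q$ groups of size at most $2h/q$. A leftover row is set to zero. Draw $\omega\in\{\pm1\}^{h\times q}$ uniformly, with rows $\omega_i$. Given $\omega$, generate the $m$ columns independently:

- Draw $g\in\{\pm1\}^q$ uniformly.
- Give every row in group $l$ the sign $g_l$.
- Give the rows $i\le h$ independent signs with means $\frac12\sin(\theta\langle\omega_i,g\rangle)$.

For $i\le h$ and $j$ in group $l$, the addition formula for the sine gives
$$\overline D_{ij}:=\mathbb E[D_{ij}\mid\omega]=\frac{m\tau^2}2\Big(1-\frac{\omega_{il}}2\sin\theta\cos^{q-1}\theta\Big).\tag{10}$$
Here $\sin\theta\cos^{q-1}\theta\gtrsim\theta$, because $q\theta^2\le1$.

We show that $\omega_{il}$ cannot be learned, even when all other entries of $\omega$ are given. In one column, let $O$ be the observations outside row $i$. The joint law of $g$ and $O$ does not depend on $\omega_{il}$. Given $O$, row $i$ is revealed with probability $\tau$, and its sign has mean $\mu_\pm(O)\in[-\frac12,\frac12]$ when $\omega_{il}=\pm1$. We have
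$$\mu_+-\mu_-=\sin\theta\ \mathbb E\Big[g_l\cos\Big(\theta\sum_{l'\ne l}\omega_{il'}g_{l'}\Big)\,\Big|\,O\Big].$$
Write $g_{-l}$ for $g$ without its $l$-th entry. By Jensen's inequality, the divergence for one column is at most
$$2\tau\theta^2\,\mathbb E\big(\mathbb E[g_l\mid O,g_{-l}]\big)^2.$$

Fix $g_{-l}$, and let $Q_\pm$ be the laws of $O$ given $g_l=\pm1$. Conditionally on $g_{-l}$, the last expectation equals
$$\int\frac{(Q_+-Q_-)^2}{2(Q_++Q_-)}\le\int\big(\sqrt{Q_+}-\sqrt{Q_-}\big)^2.$$
Both laws are products over rows, and squared Hellinger distance is subadditive over products. A row of group $l$ contributes $2\tau$. Each of the first $h$ rows contributes at most $2\tau\theta^2$, and the remaining rows contribute nothing. The total is $\lesssim\tau n/q$.

Summing over the $m$ columns, the divergence between $\omega_{il}=1$ and $\omega_{il}=-1$ is
$$\lesssim m\tau^2\theta^2n/q\le\Delta^2\theta^2n/q\le1.$$
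By (7) and (10), every estimator satisfies $\mathbb E(\widetilde D_{ij}-\overline D_{ij})^2\gtrsim\Delta^4\theta^2$ for each of these $h^2$ pairs.

It remains to pass from $\overline D$ to $D$. Given $\omega$, the variable $D_{ij}/\tau^2$ is binomial with $m$ trials, so $\mathbb E(D_{ij}-\overline D_{ij})^2\le m\tau^4\le\varepsilon^2\Delta^2$. Consequently,
$$\theta^2\lesssim\mathcal R+\varepsilon^2/\Delta^2\lesssim\mathcal R.$$
The last step uses $\varepsilon^2/\Delta^2\le\min\{1,\varepsilon/\Delta^2\}$ and (8). Together with (8) and (9), this proves the lower bound. ∎

### Proof of Corollary 2.5

1. Use the erasure construction above with $\tau=\varepsilon$ and $\sigma_{ik}=\omega_ig_k$, where all $\omega_i$ and $g_k$ are independent fair signs. Then $D_{ij}=m\varepsilon^2\mathbf 1\{\omega_i\ne\omega_j\}$. The event in the statement is $\omega_j\ne\omega_l$, and on it, flipping $\omega_i$ reverses the correct answer.

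   Unless some column reveals row $i$ together with another row, the data are independent of $\omega_i$, even given the other $\omega$'s. Such a column exists with probability at most
$$m\varepsilon\min\{1,n\varepsilon\}\le\frac{2\Delta^2}{\varepsilon+1/n}\longrightarrow0.$$

2. A wrongly ordered triple has an error of at least $\gamma\Delta^2/2$ in $\widehat D_{ij}$ or in $\widehat D_{il}$. By Markov's inequality, the expected fraction of such triples is at most
$$\frac8{\gamma^2}\cdot\frac{\mathbb E\|\widehat D-D\|_F^2}{n^2\Delta^4},$$
which tends to zero by Theorem 2.4. ∎
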